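# Discrete Schrödinger Bridges: Chaos Decompositions of Every Order with Sharp Remainders

Claude

*Autonomous unpublished manuscript*

## Abstract

The discrete Schrödinger bridge averages all matchings of two samples of size $n$ under a Gibbs measure. Its first two chaos terms are known. We expand it to every order and identify the limit law at each order. We also find the exact worst-case exponent of the error in approximating it by U-statistics of order $K$ when the density of the population bridge lies in $\mathbf L^p$, for all $K\ge1$ and $p\ge2$. The proof is a long division of the numerator of the statistic by its denominator, a random permanent.

## 1 Introduction

Schrödinger [18] asked how a cloud of independent diffusing particles most probably moves between two observed configurations. For a continuum of particles, the endpoints follow the solution of an entropy-regularized optimal transport (EOT) problem [7]. This is a coupling $\mu=\xi\cdot(\rho_0\otimes\rho_1)$ of the two observed laws. For $n$ particles the answer is a Gibbs measure on matchings, whose average $\hat\mu^n$ is the discrete Schrödinger bridge [12, 15].

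Let the configurations be independent samples from $\rho_0$ and $\rho_1$, and let $T_n=\int\eta\,d\hat\mu^n$ for $\eta\in\mathbf L^2(\mu)$. Harchaoui, Liu and Pal [12, Theorem 2] show that $T_n$ is a linear statistic up to $o_p(n^{-1/2})$, assuming a spectral gap and $\xi,\eta\xi\in\mathbf L^2(\rho_0\otimes\rho_1)$. The preprint version of [13, Theorem 4] adds the second order term under stronger conditions, which include $\xi\in\mathbf L^4$. We know of no expansion beyond second order, and of no sharp bound on the remainders.

Related work concerns other objects. First and second order limit theorems for discrete EOT [3] are proved in [8, 9, 10]. For Gibbs permutations of deterministic points, the partition function is studied in [5, 19] and the fluctuations of a single permutation in [5]. A diagrammatic expansion for permanents of deterministic regular matrices appears in [20]. In our problem the matrix is random, its entries may be unbounded, and it is doubly stochastic only on average.

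In this work, we prove the following. In the first two items $\eta$ has all moments under $\mu$.

- If $\xi\in\mathbf L^p$ with $p>K\ge2$, then $T_n$ has a chaos decomposition up to $o_p(n^{-K/2})$, with kernels that do not depend on $n$ (Theorem 1).
- For all $K\ge1$ and $p\ge2$, U-statistics of order $K$ approximate $T_n$ to within $O_p(n^{-\gamma})$ for every $\gamma$ less than
$$\gamma(K,p):=\frac K2+\min\Big\{\frac12,\ 1-\frac{K}{2(p-1)}\Big\}\tag{1}$$
(Theorem 2). Thus any polynomial accuracy is attainable once $p>2$.
- The exponent (1) is optimal for every $K$ and $p$, and Theorem 1 fails for $p<K$ (Theorem 3).
- The second order decomposition needs only square integrability (Theorem 4).

From [12, 13] we take the idea of treating $T_n$ as a ratio and applying Hoeffding decompositions of growing order to both parts. The new tools are an exact division identity that can be iterated (Lemma 3) and two bounds on the resulting graph integrals (Lemmas 4 and 5).

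## 2 Background

**Schrödinger bridges in continuum.** Let $\rho_0,\rho_1$ be probability measures on standard Borel spaces $\mathcal X,\mathcal Y$. Under mild conditions [2, 17], the bridge for a cost $c$ at temperature $\epsilon$ is
$$\mu=\xi\cdot(\rho_0\otimes\rho_1),\qquad \xi(x,y)=e^{-[c(x,y)-a_\epsilon(x)-b_\epsilon(y)]/\epsilon}.\tag{2}$$
We use only the following properties, which are in force throughout.

**Assumption 1.** The function $\xi\ge0$ lies in $\mathbf L^2(\rho_0\otimes\rho_1)$, and $\mu$ has marginals $\rho_0,\rho_1$. In the singular value decomposition $h:=\xi-1=\sum_{k\ge1}s_k\,\alpha_k\otimes\beta_k$, the largest singular value satisfies $s_1<1$.

The last condition is automatic when $\xi>0$. Indeed, $s_1=1$ would force $\alpha_1(x)=\beta_1(y)$ almost everywhere, so the centered function $\alpha_1$ would be constant.

**Operators.** Put $E=\mathcal X\sqcup\mathcal Y$ and $\rho=\rho_0+\rho_1$, and call $\mathcal X,\mathcal Y$ the sides of $E$. Extend $\xi$ symmetrically to $E^2$, with value zero on pairs from the same side. Let $P$ be the Markov operator with kernel $\xi$, and let $\Pi$ replace a function by its mean on each side. These operators commute. Define
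$$H=P(I-\Pi),\qquad R=(I+H)^{-1}.$$
If $\Pi v=0$, then $H^mv=P^mv$, and
$$\|H^mv\|_2\le s_1^m\|v\|_2,\qquad \|H^mv\|_r\le\|v\|_r\quad(1\le r\le\infty).\tag{3}$$
Write $h_m$ for the kernel of $H^m$, so that $h_1$ is the symmetric extension of $h$. Then $R-I$ has kernel $g=\sum_{m\ge1}(-1)^mh_m$.

For $\eta\in\mathbf L^2(\mu)$, let $\theta=\mu[\eta]$. Define $\kappa$ on $E$ by $\kappa(x)=\mu[\eta-\theta\mid X=x]$ and $\kappa(y)=\mu[\eta-\theta\mid Y=y]$. Set
$$f=R\kappa,\qquad \tilde\eta(x,y)=\eta(x,y)-\theta-f(x)-f(y),\qquad u=\tilde\eta\,\xi\ \text{ on }\mathcal X\times\mathcal Y.\tag{4}$$
The restrictions of $f$ to the two sides are the first order kernels of [12]. Since $f+Pf=\kappa$, the function $u$ integrates to zero in each variable. If $\eta$ has all moments, then (3) and Hölder's inequality show that $H^m\kappa$ decays geometrically in every $\mathbf L^r$, $r<\infty$. Hence $f$ and $\tilde\eta$ have all moments too.

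**U-statistics.** A *kernel of degree $d$* is a function on $E^d$. It is the sum of its $2^d$ *pieces*, obtained by confining each variable to one side. A piece has *type* $(a,b)$ if $a$ variables lie in $\mathcal X$ and $b$ lie in $\mathcal Y$. We regard $h$ and $u$ as pieces of type $(1,1)$.

A kernel is *degenerate* if $\Pi_i\phi=0$ for each variable $i$. The *Hoeffding components* of a piece $\phi$ are $\prod_{i\in S}(I-\Pi_i)\prod_{i\notin S}\Pi_i\,\phi$ for $S\subset[d]$. They sum to $\phi$, and we view each as a degenerate piece of degree $|S|$.

Let $\{X_i\}_{i=1}^n$ and $\{Y_i\}_{i=1}^n$ be independent i.i.d. samples from $\rho_0$ and $\rho_1$. Let $\mathbb S$ denote averaging over separate permutations of the two samples. For a piece, define
$$U_n(\phi)=\mathbb S[\phi(X_1,\dots,X_a;Y_1,\dots,Y_b)],$$
and extend $U_n$ additively to kernels. Degenerate square-integrable pieces of different types give orthogonal statistics, and
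$$\|U_n(\phi)\|_2^2=\binom na^{-1}\binom nb^{-1}\|\operatorname{Sym}\phi\|_2^2,\tag{5}$$
where $\operatorname{Sym}$ symmetrizes within each side. Jointly for any finite family of degenerate square-integrable kernels,
$$n^{d/2}U_n(\phi)\to_d I_d(\phi).\tag{6}$$
Here $I_d$ is the multiple Wiener–Itô integral for white noise of intensity $\rho$. For one sample this is the theorem of [6, 16]. The two-sample case follows for tensor products by independence, and then in general by (5).

Finally, a *statistic of order $K$* is any finite sum of measurable functions, each depending on at most $K$ of the $2n$ observations.

## 3 Discrete Schrödinger bridges

Give a permutation $\sigma$ probability proportional to $\prod_i\xi(X_i,Y_{\sigma_i})$. Under (2) the potentials cancel, and these are the Gibbs weights $\exp(-\sum_ic(X_i,Y_{\sigma_i})/\epsilon)$. The mean of $n^{-1}\sum_i\eta(X_i,Y_{\sigma_i})$ is
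$$T_n=T_n(\eta)=\frac1{D_n}\mathbb S\Big[\eta(X_1,Y_1)\prod_{i=1}^n\xi(X_i,Y_i)\Big],\qquad D_n=\mathbb S\Big[\prod_{i=1}^n\xi(X_i,Y_i)\Big].\tag{7}$$
We set $T_n=0$ if $D_n=0$.

**Weighted U-statistics.** For a piece of type $(a,b)$ and $\max(a,b)\le q\le n$, put
$$W_q(\phi)=\mathbb S\Big[\phi(X_1,\dots,X_a;Y_1,\dots,Y_b)\prod_{i=q+1}^n\xi(X_i,Y_i)\Big],$$
again extended additively. Dropping a variable on which a piece does not depend leaves $W_q$ unchanged. The definitions give
$$D_n=W_0(1),\qquad D_n[T_n-\theta-U_n(f)]=W_1(u),\qquad W_q(\phi)=W_{q+1}(\phi)+W_{q+1}(\phi\otimes h).\tag{8}$$

The next lemma extends to every degree a second moment calculation used in [1, 13]; see also [11, 14].

**Lemma 1.** *If $\phi$ is degenerate of degree $d$, then $\|W_q(\phi)\|_2\le Cn^{-d/2}\|\phi\|_2$. If also $|\phi|\le\Phi_1+\Phi_2$ with $\Phi_1,\Phi_2\ge0$, then*
$$\|W_q(\phi)\|_1\le C\big(\|\Phi_1\|_1+n^{-d/2}\|\Phi_2\|_2\big).\tag{9}$$
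*The constant depends only on $d$ and on upper bounds for $\|\xi\|_2$ and $1/(1-s_1)$.*

*Proof.* It suffices to treat a piece. Expanding $\xi=1+h$ gives the orthogonal sum
$$W_q(\phi)=\sum_{r=0}^{n-q}\binom{n-q}rU_n(\phi\otimes h^{\otimes r}).$$
The singular value decomposition gives
$$\omega_r:=\|\operatorname{Sym}h^{\otimes r}\|_2^2=\sum_{k_1\le\dots\le k_r}s_{k_1}^2\cdots s_{k_r}^2,$$
and $\|\operatorname{Sym}(\phi\otimes h^{\otimes r})\|_2^2\le\omega_r\|\phi\|_2^2$. With $(n)_a$ denoting the falling factorial,
$$\binom{n-q}r\Big/\binom n{r+a}\le\frac{(r+a)_a}{(n)_a}\le\Big(\frac{r+d}n\Big)^a,$$
and likewise for $b$. By (5), $\|W_q(\phi)\|_2^2\le n^{-d}\|\phi\|_2^2\sum_r(r+d)^d\omega_r$. This series is bounded as claimed, because for $z>1$ with $zs_1^2<1$,
$$\sum_r\omega_rz^r=\prod_k(1-zs_k^2)^{-1}\le\exp\frac{z\|h\|_2^2}{1-zs_1^2}.$$

For (9), write $\phi=\phi_1+\phi_2$ with $|\phi_i|\le\Phi_i$, and apply $(I-\Pi)^{\otimes d}$ to both terms. This projection fixes $\phi$ and is bounded on $\mathbf L^1$ and $\mathbf L^2$. Use the trivial bound $\|W_q(\cdot)\|_1\le\|\cdot\|_1$ on the first term and the $\mathbf L^2$ bound on the second. □

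The following fact is the contiguity result of [13]. We include a proof for the present setting.

**Lemma 2.** *We have $1/D_n=O_p(1)$, that is, $\lim_{t\downarrow0}\limsup_n\mathbb P(D_n\le t)=0$.*

*Proof.* The $r$th term of $D_n=\sum_r\binom nrU_n(h^{\otimes r})$ has second moment $\omega_r$. So (6) gives $D_n\to_d\sum_rI_{2r}(h^{\otimes r})/r!$.

Let $G_k=I_1(\alpha_k)$ and $G_k'=I_1(\beta_k)$, which are independent standard normal variables. In terms of Hermite polynomials, the limit is the $\mathbf L^2$-convergent product of the factors
$$V_k=\sum_{m\ge0}\frac{s_k^m}{m!}\mathrm{He}_m(G_k)\mathrm{He}_m(G_k').$$
These factors are independent, and they are positive by Mehler's formula. They have mean one and summable variances $s_k^2/(1-s_k^2)$. Hence $\sum(V_k-1)$ and $\sum(V_k-1)^2$ converge almost surely, and the product is almost surely positive. □

**Diagrams.** All kernels below are controlled by the symmetric function
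$$\zeta(z,w)=1+\xi(z,w)+|g(z,w)|+|u(z,w)|+|u(w,z)|.$$
A *diagram* of degree $d$ is a finite connected loopless multigraph with at least one edge and with $d$ labeled *free* vertices. Its other vertices are *hidden*. Its *cycle number* is $\#\text{edges}-\#\text{vertices}+1$.

Attach a variable in $E$ to each vertex, and let $\zeta_e$ be $\zeta$ evaluated at the ends of the edge $e$. The *value* $\Gamma(z_1,\dots,z_d)$ of the diagram is the integral of $\prod_e\zeta_e$ over the hidden variables. A kernel has *level $j$* if its absolute value is bounded by a finite sum of values of diagrams with cycle number at most $j$.

The kernel $u$ has level $0$. Integrating out a variable hides a vertex. Adding a variable $z'$, with or without a factor $\xi(z_k,z')$ or $g(z_k,z')$, is accounted for by attaching a leaf, since $\zeta\ge1$. Tensoring with $h$ is accounted for by attaching a path of length two. Therefore the level is preserved by taking Hoeffding components, applying $R$ in a variable, and tensoring with $h$. Multiplication by $\xi(z_k,z_l)$, for two existing variables, raises it by one.

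**Long division.** The next lemma divides a weighted U-statistic by $D_n$ and leaves a remainder of the same form.

**Lemma 3.** *Let $\phi\in\mathbf L^2$ be a degenerate piece of degree $d$ and level $j$. Suppose that diagrams with cycle number at most $j+d/2$ have integrable values. Then $\psi=R^{\otimes d}\phi$ is degenerate and square-integrable, and for large $n$,*
$$W_q(\phi)=D_nU_n(\psi)+\sum_i\lambda_i(n)W_{q_i}(\phi_i).\tag{10}$$
*The sum has a fixed finite number of terms. Each $\lambda_i$ is a rational function of size $O(n^{-m_i})$. Each $\phi_i$ is a degenerate piece of degree $d_i$ and level $j+m_i$, and neither $\phi_i$ nor $q_i$ depends on $n$. The integers $m_i$ satisfy*
$$0\le m_i\le d/2,\qquad d_i+2m_i\ge d,\qquad d_i+3m_i>d.$$

*Proof.* The operator $R$ is bounded on $\mathbf L^2$ and commutes with $\Pi$, which gives the first claim. Also, $\psi$ has level $j$.

*Step 1.* Consider one piece $\varphi$ of $\psi$, of type $(a,b)$. By symmetry,
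$$D_nU_n(\varphi)=\frac1{(n)_a(n)_b}\sum_{\mathbf i,\mathbf j}\mathbb S\Big[\varphi(X_{\mathbf i};Y_{\mathbf j})\prod_{l=1}^n\xi(X_l,Y_l)\Big],$$
where $\mathbf i$ and $\mathbf j$ are injective tuples. The coincidences between $\mathbf i$ and $\mathbf j$ form a partial matching $M$ between the $\mathcal X$-variables and the $\mathcal Y$-variables of $\varphi$. Each $M$ arises from $(n)_{d-|M|}$ pairs of tuples. Hence
$$D_nU_n(\varphi)=\sum_M\frac{(n)_{d-|M|}}{(n)_a(n)_b}W_{d-|M|}(\varphi_M),\qquad \varphi_M=\varphi\prod_{\{k,l\}\in M}\xi(z_k,z_l)\prod_{k\text{ unmatched}}\xi(z_k,z_k').\tag{11}$$
Here $z_k'$ is a new variable on the side opposite to $z_k$. The piece $\varphi_M$ has level $j+|M|$, so it is integrable.

*Step 2.* Decompose $\varphi_M$ into Hoeffding components. If $k$ is unmatched, integrating out $z_k'$ and then $z_k$ gives zero. So a nonzero component retains at least one of these two variables, and has degree at least $d-2|M|$.

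When $M=\emptyset$, a component of degree $d$ retains exactly one variable from each pair. Retaining $z_k$ acts as the identity in position $k$. Retaining $z_k'$ acts as $P$, which equals $H$ on degenerate functions. These components therefore sum to $(I+H)^{\otimes d}\varphi$. Summing over the pieces of $\psi$ gives $\phi$.

*Step 3.* The coefficient of $M=\emptyset$ in (11) is $1+O(1/n)$, and it equals $1$ if $d\le1$. Thus $D_nU_n(\psi)-W_d(\phi)$ consists of three kinds of terms:

- components with $M=\emptyset$ and degree greater than $d$, for which $m_i=0$;
- components with $M=\emptyset$ and degree $d\ge2$, with coefficient $O(1/n)$, for which $m_i=1$;
- components with $M\ne\emptyset$, for which $m_i=|M|$.

By (8), replacing $W_d(\phi)$ with $W_q(\phi)$ adds terms with kernel $\phi\otimes h$, for which $m_i=0$. All of these terms satisfy the stated inequalities. □

Say that a term $\lambda(n)W_q(\phi)$ or $\lambda(n)U_n(\phi)$ has *index* $(d,j)$ if $\lambda(n)=O(n^{-j})$ is rational and $\phi$ is degenerate of degree $d$ and level $j$. Fix a finite set $\Lambda$ of indices. Start from $W_1(u)$, of index $(2,0)$, and repeatedly apply Lemma 3 to each $W$-term whose index is in $\Lambda$. Each application increases $d+3j$, so the process stops. Provided the hypotheses of the lemma hold on $\Lambda$, we obtain
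$$D_n(T_n-L_n^\Lambda)=\sum_{\text{index}\,\notin\Lambda}\lambda(n)W_q(\phi),\qquad L_n^\Lambda=\theta+U_n(f)+\sum_{\text{index}\,\in\Lambda}\lambda(n)U_n(\psi).\tag{12}$$
Both sums are finite. The coefficients, the integers $q$ and the dominating diagrams depend only on $\Lambda$.

## 4 Asymptotic properties

We begin with the decomposition whose kernels do not depend on the sample size.

**Theorem 1** (Chaos decomposition of every order)**.** *Let $K\ge2$. Suppose that $\xi\in\mathbf L^p(\rho_0\otimes\rho_1)$ for some $p>K$ and that $\eta$ has all moments under $\mu$. There are degenerate kernels $\psi_{d,j}\in\mathbf L^2(\rho^{\otimes d})$, independent of $n$ and $K$, with $\psi_{1,0}=f$, such that*
$$T_n=\theta+\sum_{k=1}^K\mathcal L_k+o_p(n^{-K/2}),\qquad \mathcal L_k=\sum_{d+2j=k}n^{-j}U_n(\psi_{d,j}).\tag{13}$$
*In particular, $n^{K/2}\big(T_n-\theta-\sum_{k<K}\mathcal L_k\big)\to_d\sum_{d+2j=K}I_d(\psi_{d,j})$.*

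*Proof.* Fix $t$ with $K-1<t<\min(K,p-1)$, so that $t>K/2$. Write $\zeta_*=\max_e\zeta_e$. Lemma 4 in the Appendix shows that, for every diagram with cycle number at most $j$,
$$\int\zeta_*^{\,t-j}\prod_e\zeta_e<\infty,\tag{14}$$
where all variables are integrated. We use (12) with $\Lambda=\{(d,j):d+2j\le K\}$.

*Step 1.* We check the hypotheses of Lemma 3. By (14), diagrams with cycle number at most $K/2$ have integrable values. If $\Gamma$ has degree $d\ge1$ and cycle number at most $j$, then $\|\Gamma\|_2^2$ is the integral for two copies of the diagram glued along their free vertices. This doubled graph is connected and has cycle number at most $2j+d-1$. On $\Lambda$ that number is less than $t$, so $\Gamma\in\mathbf L^2$.

*Step 2.* Consider a remainder term in (12), of index $(d,j)$, and put $k=d+2j\ge K+1$. It comes from a term with index in $\Lambda$, so Lemma 3 gives $j\le K/2$, and hence $d\ge1$.

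Split each dominating value as $\Gamma^>+\Gamma^\le$ by restricting the integrand to $\{\zeta_*>n\}$ or to its complement. Applying (14) to the diagram and to its double gives
$$\|\Gamma^>\|_1\le Cn^{j-t},\qquad \|\Gamma^\le\|_2^2\le Cn^{k-1-t}.$$
By (9),
$$n^{-j}\|W_q(\phi)\|_1\le C\big(n^{-t}+n^{-(1+t)/2}\big)=o(n^{-K/2}).$$
Lemma 2 now gives $T_n-L_n^\Lambda=o_p(n^{-K/2})$.

*Step 3.* Expand the coefficients of $L_n^\Lambda$ in powers of $1/n$. By (5), the contributions $O(n^{-j})U_n(\psi)$ with $d+2j>K$ are $O_p(n^{-(K+1)/2})$. Collecting the others defines $\psi_{d,j}$. Since $d+2j$ never decreases during the division, raising $K$ does not alter the earlier kernels. The limit law follows from (6). □

When $p\le K$, we let the kernels depend on $n$ and run the same division for a truncated bridge.

**Theorem 2** (Remainder at every order)**.** *Let $K\ge1$ and $p\ge2$. Suppose that $\xi\in\mathbf L^p(\rho_0\otimes\rho_1)$ and that $\eta$ has all moments under $\mu$. For each $\gamma<\gamma(K,p)$ there are sums $L_n$ of U-statistics of degree at most $K$ such that*
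$$T_n-L_n=O_p(n^{-\gamma}).$$
*If $p>2$ and $\eta$ is bounded, one can achieve $O_p(n^{-\gamma(K,p)}\log^Cn)$ for a constant $C$.*

*Proof.* Define $\chi(z)=\int\xi(z,w)^2d\rho(w)\ge1$ and $B_k=\int\chi^kd\rho$.

*Step 1.* We first prove a finite-sample bound. Suppose that $\xi\le n^{1-\delta}$ for some $\delta>0$ and that $\eta$ is bounded. Let $J=\lceil(K+1)/(2\delta)\rceil$ and $\Lambda=\{(d,j):d\le K,\ j<J\}$. We claim that, for $n\ge C$,
$$\|D_n(T_n-L_n^\Lambda)\|_2\le C\|\eta\|_\infty(\log n)^C\,n^{-(K+1)/2}B_K^{1/2},\tag{15}$$
where $C$ depends only on $K$, $\delta$ and upper bounds for $\|\xi\|_2$ and $1/(1-s_1)$.

By linearity, assume $\|\eta\|_\infty\le1$. We have $\chi\le n^{1-\delta}$. Since $h_m(z,\cdot)=H^{m-1}h_1(z,\cdot)$, (3) gives
$$\|h_m(z,\cdot)\|_2\le s_1^{m-1}\chi(z)^{1/2},\qquad \|h_m(z,\cdot)\|_1\le\min\{2,\sqrt{2n}\,s_1^{m-1}\}.$$
For $m\ge2$, also
$$|h_m(z,w)|=|\langle h_1(z,\cdot),H^{m-2}h_1(w,\cdot)\rangle|\le s_1^{m-2}n^{1-\delta}.$$
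Summing over $m$ gives $\|g(z,\cdot)\|_1\le C\log n$. Hence $|f|\le C\log n$ and $|u|\le C\xi\log n$. With $\ell=C\log n$, we conclude that
$$\zeta\le\ell n^{1-\delta},\qquad \|\zeta(z,\cdot)\|_1\le\ell,\qquad \|\zeta(z,\cdot)\|_2\le\ell\chi(z)^{1/2}.$$

All diagram values are bounded, so (12) applies. In a diagram with cycle number at most $j$, choose a spanning tree and bound every other edge by $\ell n^{1-\delta}$. Lemma 5 in the Appendix bounds the tree. With Lemma 1, this shows that a term of index $(d,j)$ has $\mathbf L^2$ norm at most
$$C\ell^Cn^{-\delta j}\big(n^{-d}B_{d-1}\big)^{1/2}.$$
If $d>K$, then $n^{-d}B_{d-1}\le n^{-K-1}B_K$ because $\chi\le n$. If $j\ge J$, then $n^{-\delta j}\le n^{-(K+1)/2}$ and $n^{-d}B_{d-1}\le2\le B_K$. This proves (15).

*Step 2.* Now let $p>2$ and let $\eta$ be bounded. Jensen's inequality for the probability measure $\xi(z,\cdot)\rho$ gives $\chi(z)^{p-1}\le\int\xi(z,w)^pd\rho(w)$. So $B_{p-1}<\infty$. Put $t_n=n^{1/(p-1)}$ and
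$$G=\{(x,y):\ \xi(x,y)\le n^{2/p},\ \chi(x)\le t_n,\ \chi(y)\le t_n\}.$$
Then
$$\mu(G^c)\le Cn^{-2(p-1)/p}+\frac1n\int_{\chi>t_n}\chi^{p-1}d\rho=o(1/n).$$
Lemma 6 in the Appendix provides $F\subset E$ with $\rho(F^c)=o(1/n)$ and the following properties. The set $G'=G\cap F^2$ has mass $Z=\mu(G')=1-o(1/n)$. The marginals of $\mathbf 1_{G'}\mu$ have a density $v$ with respect to $\rho$ that lies in $[1/4,1]$ on $F$ and vanishes elsewhere. In particular, $\chi\le t_n$ on $F$.

The measure $\bar\mu=\mu(\cdot\mid G')$ has marginals $\bar\rho_i=(v/Z)\rho_i$. Its density with respect to their product is
$$\bar\xi(x,y)=\frac{Z\,\xi(x,y)\mathbf 1_{G'}(x,y)}{v(x)v(y)}.$$
Marking the quantities of this model by bars, we have $\bar\xi\le16n^{2/p}$ and $\bar\chi\le64\chi$. Hence
$$\bar B_1\le C,\qquad \bar B_K\le Ct_n^{(K-p+1)_+}.$$

The singular values $1,\bar s_1,\dots$ of $\bar\xi$ on $\bar\rho_0\otimes\bar\rho_1$ are those of $\xi\mathbf 1_{G'}/\sqrt{v(x)v(y)}$ on $\rho_0\otimes\rho_1$. The latter kernel, taken to be zero off $G'$, is at most $4\xi$ and tends to $\xi$ in measure. It therefore converges in Hilbert–Schmidt norm, and $\bar s_1\to s_1$.

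So (15) holds for the truncated model, with $\delta=\frac12-\frac1p$ and a constant independent of $n$. Let $L_n$ be the resulting statistic, with kernels extended by zero. For samples from $\bar\rho_0$ and $\bar\rho_1$,
$$\bar D_n(\bar T_n-L_n)=O_p\big(\|\eta\|_\infty n^{-\gamma(K,p)}\log^Cn\big).$$
The two laws of the data are within $2n(1-Z)=o(1)$ in total variation, so the same bound holds for the original samples.

With probability tending to one, all observations lie in $F$ and all $\xi(X_i,Y_j)\le n^{2/p}$. The second assertion follows from
$$n^2\,\mathbb P\big(\xi(X_1,Y_1)>n^{2/p}\big)\le\int_{\xi>n^{2/p}}\xi^p\,d(\rho_0\otimes\rho_1)\to0.$$
On this event the matrices $\xi(X_i,Y_j)$ and $\bar\xi(X_i,Y_j)$ differ only by positive row and column factors. Thus $\bar T_n=T_n$, and $\bar D_n\ge Z^nD_n\ge D_n/2$ for large $n$. Lemma 2 proves the claim for bounded $\eta$, uniformly over $\|\eta\|_\infty\le1$.

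*Step 3.* For $p>2$ and general $\eta$, fix a small $\delta'>0$ and apply Step 2 to $\eta_n=\eta\mathbf 1\{|\eta|\le n^{\delta'}\}$. The discarded part satisfies
$$\|D_nT_n(\eta-\eta_n)\|_1\le\mu[|\eta-\eta_n|],$$
which decays faster than any power of $n$. Lemma 2 finishes this case.

*Step 4.* For $p=2$ we have $\gamma(K,2)=1$, and we take $L_n=\theta+U_n(f)$. By (9), for any $\tau>0$,
$$\|W_1(u)\|_1\le C\mu\big[|\tilde\eta|\mathbf 1\{\xi>\tau\}\big]+\frac Cn\,\mu\big[\tilde\eta^2\xi\mathbf 1\{\xi\le\tau\}\big]^{1/2}.\tag{16}$$
Since $\mu[\xi]<\infty$, Hölder's inequality gives $\mu[(1+\tilde\eta^2)\xi^{1-\delta}]<\infty$ for $0<\delta<1$. With $\tau=n$, (16) is therefore $O(n^{-1+\delta})$. We conclude by (8) and Lemma 2. □

The next result shows that no choice of kernels improves the exponent.

**Theorem 3** (Optimality)**.** *For every $p\ge2$ there are $\rho_0,\rho_1$, a strictly positive $\xi\in\mathbf L^p(\rho_0\otimes\rho_1)$ satisfying Assumption 1, and a function $|\eta|\le1$ with the following property. For every $K\ge1$ there is a constant $C$ such that every sequence $L_n$ of statistics of order $K$ satisfies*
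$$\liminf_{n\to\infty}\ \mathbb P\big(|T_n-L_n|\ge n^{-\gamma(K,p)}\log^{-C}n\big)\ge2^{-K-2}.$$

*Proof.* Let $\mathcal X=\{0,1,2,\dots\}$ and $\mathcal Y=\{1,2,\dots\}\times\{-1,1\}$. Call the coordinates of $y\in\mathcal Y$ its *block* and its *sign*. For $m\ge1$, put
$$b_m=2^{-m},\qquad a_m=\frac{b_m^{p-1}}{4m^2},\qquad \delta_m=\exp(-2^m),$$
and let $a_0=1-\sum_{m\ge1}a_m\ge3/4$. Set $\rho_0(m)=a_m$ and $\rho_1(m,\pm1)=b_m/2$. Define
$$\xi(m,y)=\delta_m+\frac{1-\delta_m}{b_m}\mathbf 1\{y\text{ is in block }m\}\quad(m\ge1),\qquad \xi(0,y)=\frac{1-\sum_{m\ge1}a_m\xi(m,y)}{a_0}.$$
The marginal constraints hold by construction, and $1/2\le a_0\xi(0,y)\le1$. Also $\xi\in\mathbf L^p$, since $\sum_{m\ge1}a_mb_m^{1-p}<\infty$. Let $\eta_m(x,y)$ be the sign of $y$ if $x=m$ and $y$ is in block $m$, and zero otherwise. Take $\eta=\sum_{m\ge1}\eta_m$.

Choose $m=m_n$ with $2^m\asymp\log^2n$ if $K\le p-1$, and with $2^{m(p-1)}\asymp n/\log^3n$ otherwise. In both cases $m\to\infty$, $nb_m\ge4na_m\to\infty$, and $\delta_m$ decays faster than any power of $n$. Moreover,
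$$r_n:=n^{-1}(na_m)^{1/2}(nb_m)^{-K/2}\ge n^{-\gamma(K,p)}\log^{-C}n.$$

*Step 1.* We compute $T_n(\eta_m)$. Let $N=\#\{i:X_i=m\}$, and let $Q$ be the average sign of the $Y_j$ in block $m$. With probability tending to one, this block contains more than $N$ observations. We work on that event.

Fix $i$ with $X_i=m$. If a permutation sends $i$ outside block $m$, it sends some $i'$ with $X_{i'}\ne m$ into the block. Exchanging their partners multiplies the weight by at least $1/(2\delta_m)$. Each resulting permutation arises in at most $n$ ways. So the Gibbs probability that $i$ is sent outside block $m$ is at most $2n\delta_m$. All partners within the block are equally likely, and therefore
$$|T_n(\eta_m)-NQ/n|\le2n\delta_m.$$

*Step 2.* We use alternating differences, as in polarization and decoupling arguments [4]. Split the $Y$-sample into $K$ groups of nearly equal size, and take the $X$-sample as one further group. Draw an independent copy of each group, marked by a prime. For any statistic, let $\Delta$ denote its alternating sum over the $2^{K+1}$ choices between originals and copies. A function of at most $K$ observations ignores some group, so $\Delta L_n=0$.

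We have $\Delta(NQ)=(N-N')\Delta_YQ$, where $\Delta_Y$ acts on the $K$ groups of the $Y$-sample. The two factors are independent, and $(N-N')/\sqrt{na_m}\to_d\mathcal N(0,2)$.

Put $\lambda=(nb_m)^{-1/2}$. For the observations of group $k$ in block $m$, let $V_k\in\mathbb R^2$ be $\lambda$ times the pair consisting of their sum of signs and their centered count. Lindeberg's theorem gives $V_k\to_d\mathcal N(0,K^{-1}\mathrm{Id})$. Also $Q=\Phi(\lambda\sum_kV_k)$, where $\Phi(v,w)=v/(1+w)$. Hence, with probability tending to one,
$$\lambda^{-K}\Delta_YQ=\int_{[0,1]^K}\nabla^K\Phi\Big(\lambda\sum_k[t_kV_k+(1-t_k)V_k']\Big)[V_1-V_1',\dots,V_K-V_K']\,dt.$$
This converges in law to the multilinear form $\nabla^K\Phi(0)$ evaluated at independent nondegenerate Gaussian vectors. The form is nonzero, since the Taylor term of $\Phi$ of degree $K$ is $v(-w)^{K-1}$. By Step 1, $\Delta T_n(\eta_m)/r_n$ therefore converges in law to an almost surely nonzero variable.

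*Step 3.* Reverse all signs in block $m$, in both originals and copies. This preserves the law of the data and the Gibbs weights. It negates $\Delta T_n(\eta_m)$ and fixes $\Delta T_n(\eta-\eta_m)$. Consequently
$$\mathbb P\big(|\Delta T_n(\eta)|\ge r_n/\log n\big)\ge\tfrac12\,\mathbb P\big(|\Delta T_n(\eta_m)|\ge r_n/\log n\big)\to\tfrac12.$$
Finally, $\Delta T_n=\Delta(T_n-L_n)$ is a signed sum of $2^{K+1}$ variables, each distributed as $T_n-L_n$. A union bound completes the proof, after enlarging $C$. □

*Remark* 1. Two thresholds follow. First, a statistic of order $K$ achieves error $o_p(n^{-K/2})$ when $p>1+K/2$, and in general cannot when $2\le p<1+K/2$. Second, (13) places $T_n$ within $O_p(n^{-K/2})$ of a statistic of order $K-1$. Since $\gamma(K-1,p)<K/2$ for $2\le p<K$, Theorem 1 fails in that range.

*Remark* 2. The example has the form (2), with the finite nonnegative cost $c(x,y)=\epsilon\log[\sup_{y'}\xi(x,y')/\xi(x,y)]$. Spreading each atom uniformly over its own unit interval, with the intervals separated, gives an example with densities on $\mathbb R$ and a continuous cost.

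At the first two orders we reach the endpoint $p=2$ and need fewer moments of $\eta$. The first part of the next theorem contains the first order decomposition of [12], without the condition $\eta\xi\in\mathbf L^2$.

**Theorem 4** (First two orders under square integrability)**.** *If $\eta\in\mathbf L^2(\mu)$, then $T_n=\theta+U_n(f)+o_p(n^{-1/2})$. If in addition $u\in\mathbf L^2(\rho_0\otimes\rho_1)$, then, with $\psi=R^{\otimes2}u$,*
$$T_n=\theta+U_n(f)+U_n(\psi)-\frac1n\int\psi\,\xi\,d\rho^{\otimes2}+o_p(1/n).$$

*Proof.* Take $\tau=\delta n$ in (16). Since $\mu(\xi>\delta n)=o(1/n)$, the Cauchy–Schwarz inequality gives $\limsup_n\sqrt n\|W_1(u)\|_1\le C\sqrt\delta$. Let $\delta\downarrow0$, and use (8) and Lemma 2 to get the first claim.

For any degenerate $\varphi\in\mathbf L^2(\rho^{\otimes2})$, put
$$\mathcal E_n(\varphi)=n\big[W_2((I+H)^{\otimes2}\varphi)-D_nU_n(\varphi)\big]+D_n\int\varphi\,\xi\,d\rho^{\otimes2}.$$
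Lemma 1, (5) and Cauchy–Schwarz give $\|\mathcal E_n(\varphi)\|_1\le C\|\varphi\|_2$, uniformly in $n$.

If $\varphi$ is bounded, all kernels in (11) are square-integrable. Apply Lemma 1 to their Hoeffding components. Up to errors $O(n^{-3/2})$ in $\mathbf L^2$, the terms with $M=\emptyset$ sum to $W_2((I+H)^{\otimes2}\varphi)$, and those with $|M|=1$ sum to $n^{-1}W_1(1)\int\varphi\xi$. Since $W_1(1)=D_n-W_1(h)$, we get $\|\mathcal E_n(\varphi)\|_1\to0$.

Bounded degenerate kernels are dense among the degenerate kernels in $\mathbf L^2$, so $\|\mathcal E_n(\psi)\|_1\to0$. Finally, $W_1(u)-W_2(u)=W_2(u\otimes h)$ is $O(n^{-2})$ in $\mathbf L^2$. The second claim follows from (8) and Lemma 2. □

## 5 Consequences for the Schrödinger bridge statistic

**Limit laws.** Theorem 4 determines the limit law of $T_n$ under the first order assumptions of [12] alone. If $f\ne0$, the limit is Gaussian at rate $\sqrt n$. If $f=0$, then $u=(\eta-\theta)\xi\in\mathbf L^2$, and
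$$n(T_n-\theta)\to_d I_2(\psi)-\int\psi\,\xi\,d\rho^{\otimes2}.$$
This is the second order limit of [13], now without the additional moment assumption. Since $R$ is invertible, the limit is nonconstant unless $\eta=\theta$ holds $\mu$-almost everywhere.

**Normal distribution.** Take standard normal marginals in any dimension and $\eta=c=\|x-y\|^2/2$. The bridge is Gaussian, with coordinatewise correlation $s\in(0,1)$ determined by $\epsilon=(1-s^2)/s$. A Gaussian integral shows that $\xi\in\mathbf L^p$ exactly when $p<1+1/s$. The earlier condition $\xi\in\mathbf L^4$ thus requires $\epsilon>8/3$. Theorem 1 gives the second order decomposition at every temperature, and the decomposition of order $K$ whenever $K<1+1/s$. Theorem 2 gives arbitrary polynomial accuracy at every temperature.

**Scope.** The temperature is fixed throughout, and the logarithmic factors are not optimized. For $K\ge3$ we do not decide the borderline cases $p=K$ and $p=1+K/2$ of Remark 1.

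## References

[1] Z. Bai and T. Hsing. The broken sample problem. *Probab. Theory Related Fields*, 131, 2005.

[2] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3, 1975.

[3] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. In *NeurIPS*, 2013.

[4] V. H. de la Peña and E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[5] D. Duan, H. Lyu, and W. Powell. Poisson contingency tables, Gibbs permutations, and entropic optimal transport. arXiv:2610.14616.

[6] E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Ann. Statist.*, 11, 1983.

[7] H. Föllmer. Random fields and diffusion processes. In *Lecture Notes in Mathematics* 1362. Springer, 1988.

[8] Z. Goldfeld, K. Kato, G. Rioux, and R. Sadhu. Limit theorems for entropic optimal transport maps and the Sinkhorn divergence. arXiv:2207.08683.

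[9] A. González-Sanz and S. Hundrieser. Weak limits for empirical entropic optimal transport: Beyond smooth costs. arXiv:2305.09745.

[10] A. González-Sanz, J.-M. Loubes, and J. Niles-Weed. Weak limits of entropy regularized optimal transport; potentials, plans and divergences. arXiv:2207.07427.

[11] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341.

[12] Z. Harchaoui, L. Liu, and S. Pal. Discrete Schrödinger bridges with applications to two-sample homogeneity testing. *NeurIPS Workshop on Optimal Transport and Machine Learning*, 2021.

[13] Z. Harchaoui, L. Liu, and S. Pal. Asymptotics of discrete Schrödinger bridges via chaos decomposition. *Bernoulli*, 30(3), 2024. The second order theorem and its assumptions are quoted from the preprint arXiv:2011.08963v1.

[14] S. Jiao, Y. Wu, and J. Xu. The broken sample problem revisited: Proof of a conjecture by Bai–Hsing and high-dimensional extensions. arXiv:2503.14619.

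[15] S. Pal and T.-K. L. Wong. Multiplicative Schrödinger problem and the Dirichlet transport. *Probab. Theory Related Fields*, 178, 2020.

[16] H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. *Ann. Statist.*, 8, 1980.

[17] L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and I-projections. *Statist. Probab. Lett.*, 17, 1993.

[18] E. Schrödinger. Sur la théorie relativiste de l'électron et l'interprétation de la mécanique quantique. *Ann. Inst. H. Poincaré*, 2, 1932.

[19] R. Tripathi. On the partition function of a class of Mallows model. arXiv:2605.03647.

[20] Extremal permanents of regular matrices, symmetric designs and girth. arXiv:2612.45275.

## A Appendix

The first estimate reduces a diagram to its heaviest edge.

**Lemma 4.** *Suppose that $\xi\in\mathbf L^p$ with $p>2$ and that $\eta$ has all moments under $\mu$. Then (14) holds for every $0\le t<p-1$, every $j\ge0$ and every diagram with cycle number at most $j$.*

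*Proof.* Let $\mathcal M=\bigcap_{r<\infty}\mathbf L^r(\rho)$. This space is closed under products.

*Step 1.* We show that $\zeta\in\mathbf L^{p'}$ for all $2\le p'<p$, and that $\nu(z):=\|\zeta(z,\cdot)\|_1$ belongs to $\mathcal M$. The terms $1$ and $\xi$ are immediate.

For $u$, Hölder's inequality gives $\|u\|_{p'}^{p'}=\mu[|\tilde\eta|^{p'}\xi^{p'-1}]<\infty$. The integral of $|u|$ in either variable is a conditional mean of $|\tilde\eta|$, so it lies in $\mathcal M$.

For $g$, (3) gives $\|h_m\|_p\le\|h_1\|_p$ and $\|h_m\|_2\le Cs_1^{m-1}$. So $\|h_m\|_{p'}$ decays geometrically. Likewise, $z\mapsto\|h_m(z,\cdot)\|_1$ is bounded by $2$ and has $\mathbf L^2$ norm at most $Cs_1^{m-1}$. It therefore decays geometrically in every $\mathbf L^r$, $r<\infty$. Summing over $m$ completes this step.

*Step 2.* The integral operator with kernel $\zeta$ preserves $\mathcal M$. Indeed, for $0\le v\in\mathcal M$ and $r\ge1$, Jensen's inequality and the symmetry of $\zeta$ give
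$$\int\Big(\int\zeta(z,w)v(w)\,d\rho(w)\Big)^rd\rho(z)\le\iint\zeta(z,w)\,\nu(z)^{r-1}v(w)^r\,d\rho^{\otimes2}\le\int\big(\nu^{2r-1}+\nu v^{2r}\big)d\rho<\infty.$$

*Step 3.* Consider the region where $\zeta_*$ is attained at a given edge $e$, and choose a spanning tree containing $e$. At most $j$ edges lie outside the tree. So on this region the integrand in (14) is at most $\zeta_e^{1+t}$ times the product over the other tree edges.

Integrate this bound over all vertices except the ends of $e$, starting from the leaves. By Step 2, we are left with
$$\iint\zeta(z,w)^{1+t}v_1(z)v_2(w)\,d\rho^{\otimes2}$$
for some $v_1,v_2\in\mathcal M$. This is finite by Step 1 and Hölder's inequality, because $1+t<p$. Sum over $e$. □

The second estimate reduces a tree to its heaviest vertex. Recall that $B_k=\int\chi^kd\rho$.

**Lemma 5.** *Suppose that $\|\zeta(z,\cdot)\|_1\le\ell$ and $\|\zeta(z,\cdot)\|_2\le\ell\chi(z)^{1/2}$ for almost all $z$. The value of a tree diagram with $N$ edges and degree $d\ge0$ satisfies*
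$$\|\Gamma\|_2\le(N+1)\,\ell^N(B_1B_{d-1})^{1/2}.$$

*Proof.* For each vertex $o$, let $\Gamma_o$ be the value with the integrand restricted to the region where $\chi$ is largest at $o$. Then $\Gamma\le\sum_o\Gamma_o$.

Root the tree at $o$ and fix $z_o$. Every other variable is then confined to $\{\chi\le\chi(z_o)\}$. For the subtree below a vertex, integrate over its hidden descendants and take the $\mathbf L^2$ norm in its free descendants. This quantity factors over the children of the vertex.

A free child contributes at most $\ell\chi(z_o)^{1/2}$ times the supremum of its own such quantity. By Minkowski's inequality, a hidden child contributes at most $\ell$ times that supremum. By induction, the quantity at the root is at most $\ell^N\chi(z_o)^{d'/2}$, where $d'$ counts the free vertices other than $o$.

If $o$ is free, this gives $\|\Gamma_o\|_2\le\ell^NB_{d-1}^{1/2}$. If $o$ is hidden, the Minkowski and Cauchy–Schwarz inequalities give $\|\Gamma_o\|_2\le\ell^NB_{d/2}\le\ell^N(B_1B_{d-1})^{1/2}$. Sum over $o$ and use $B_1\ge1$. □

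The last lemma is a measure-theoretic form of the familiar pruning argument that produces a subgraph of large minimum degree. Subsets of $\mathcal X\times\mathcal Y$ are read symmetrically in $E^2$.

**Lemma 6.** *Let $G\subset\mathcal X\times\mathcal Y$ be measurable, with $\mu(G^c)=\varepsilon$. There is $F\subset E$ with $\rho(F^c)\le4\varepsilon$ and $\mu(G\cap F^2)\ge1-2\varepsilon$ such that*
$$\int_F\xi(z,w)\mathbf 1_G(z,w)\,d\rho(w)\ge\tfrac14\qquad\text{for all }z\in F.$$

*Proof.* Set $F_0=E$. Given $F_k$, put
$$v_k(z)=\int_{F_k}\xi(z,w)\mathbf 1_G(z,w)\,d\rho(w),\qquad F_{k+1}=\{z\in F_k:v_k(z)\ge1/4\}.$$
Let $F=\bigcap_kF_k$. The lower bound on the integral follows by dominated convergence.

Write $m=\rho(F^c)$. Charge each pair in $G\setminus F^2$ to an endpoint that is removed first. This gives
$$\mu(G\setminus F^2)\le\sum_k\int_{F_k\setminus F_{k+1}}v_k\,d\rho\le m/4.$$
By the marginal constraints, the pairs with an endpoint outside $F$ have $\mu$-mass at least $m/2$. Hence $m/2\le\varepsilon+m/4$. So $m\le4\varepsilon$, and $\mu(G\cap F^2)\ge1-\varepsilon-m/4\ge1-2\varepsilon$. □
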